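# Data-independent tightness of relaxations for inference in Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask for which Markov random fields (MRFs) the submodular relaxation (SMR) of Osokin and Vetrov has no gap, whatever the unary potentials are. For binary pairwise energies the known answer to such questions is that no cycle may be frustrated. We give the answer for any number of labels. For pairwise SMR it is a parity condition on cycles that covers both graph cuts and bipartite matching. For the standard LP relaxation with arbitrary pairwise potentials there are exactly two kinds of obstruction: a cycle that is frustrated on two labels per node, and an exceptional triangle or 4-cycle on three labels per node. Both criteria can be tested in polynomial time. For sparse high-order potentials the criterion involves perfect graphs, and testing it is coNP-hard.

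## 1 Introduction

Maximum a posteriori inference in an MRF amounts to minimizing an energy over discrete labelings. A typical energy has two parts: unary potentials computed from the data, and interactions that express a prior. Since minimization is NP-hard, many methods compute a lower bound from a relaxation. When the bound equals the minimum, it certifies the optimal labelings.

One such method is the submodular relaxation of Osokin and Vetrov [1]. It encodes labels by indicators, dualizes the constraint that each node takes one label, and evaluates the Lagrangian by a graph cut. It certified optimality on about three quarters of their high-order segmentation instances. Their analysis identifies the bound with a linear program, but does not say when the gap must vanish.

We ask which interactions guarantee a zero gap for *all* unary potentials. We call such a relaxation *always tight*. With two labels, the pairwise relaxations are half-integral and the answer is well understood. With three labels, the local polytope can already encode any linear program [9], so a short list of obstructions is not to be expected. Nevertheless there is one. We prove the following.

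- A pairwise relaxation is always tight if and only if it is always tight on each cycle (theorem 1).
- For SMR and its nonsubmodular version this reduces to a parity condition, which depends only on the signs of the table entries (theorem 2).
- For the standard LP relaxation it suffices to inspect two labels per node, except on cycles of length 3 and 4, where three are needed (theorem 3).
- These conditions can be decided in polynomial time (theorem 5), whereas the analogous problem for high-order patterns is coNP-hard (theorem 4).

Sec. 2 discusses earlier work and sec. 3 sets up the relaxations. The criteria appear in sec. 4 and the algorithm that tests them in sec. 5. Sec. 6 gives examples and sec. 7 concludes. Two proofs are placed in the appendices.

## 2 Related works

We group earlier results by the number of labels, and then credit the tools we borrow.

**Binary energies.** The standard relaxation of a binary pairwise energy is always tight exactly when each cycle has an even number of repulsive edges. This goes back to work on the Boolean quadric polytope [2]. Explicit statements are given by Misener et al. [3, Th. 3.10] and Boland et al. [4]. Buchheim et al. [5] treat binary polynomials of higher degree. Theorems 2 and 3 extend the pairwise criterion to any number of labels.

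**Multi-label energies.** The standard relaxation is always tight on forests and for submodular tables [6]. D. Schlesinger [7] showed how to recognize tables that become submodular after the labels are reordered. These conditions are sufficient but not necessary.

Kolmogorov et al. [8] characterize the *languages* solved by the relaxation. There the tables may be placed on an arbitrary graph, whereas we fix both the graph and the tables. Sontag et al. [10] search for frustrated cycles in order to tighten the relaxation of one given energy. We know of no earlier combinatorial characterization, or polynomial-time test, of always-tightness for general multi-label tables.

**Polyhedral and graph tools.** The closest result to theorem 1 is due to Early et al. [11]: a Minkowski sum of alcoved polyhedra is alcoved whenever all pairwise sums are. Dual transportation polyhedra are alcoved, so this is essentially the reduction to cycles for two nodes joined by parallel edges. Their proof, like ours, uses decompositions into alternating cycles.

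Perfect conflict graphs were used for inference by Weller and Jebara [12], and the first part of theorem 4 is an application of Chvátal's theorem [13]. The last step of our algorithm follows Zaslavsky's description of signed graphs by theta subgraphs [14].

## 3 Notation and preliminaries

**Notation.** Each node $i$ of a finite set $\mathcal V$ has a finite non-empty label set $\mathcal P_i$. A pairwise *model* is a loopless multigraph $(\mathcal V,\mathcal E)$ with a table $\theta_e:\mathcal P_i\times\mathcal P_j\to\mathbb R$ on each edge $e=ij$. Together with unary potentials $c$ it defines the energy

$$E_c(x)=\sum_{i\in\mathcal V}c_{i x_i}+\sum_{e=ij\in\mathcal E}\theta_e(x_i,x_j).\tag{1}$$

Paths and cycles do not repeat nodes or edges. Two parallel edges form a cycle of length 2.

Let $\Delta$ be the set of vectors $y\ge0$ with $\sum_p y_{ip}=1$ for all $i$. We identify labelings with the integral points of $\Delta$. A random labeling $X$ has *marginals* $y$ if $\Pr(X_i=p)=y_{ip}$ for all $i,p$.

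**The standard LP relaxation.** For $e=ij$ let $W_e(y)$ be the least expected value of $\theta_e$ over all couplings of the distributions $y_i$ and $y_j$. Minimization over the local polytope gives the bound

$$\min_{y\in\Delta}\ \langle c,y\rangle+W(y),\qquad W=\sum_e W_e.\tag{2}$$

A model is *always tight* if (2) equals $\min_xE_c(x)$ for every $c$.

**The submodular relaxation.** Pairwise SMR applies to tables with non-positive entries $\theta_{ij,pq}$. Its nonsubmodular version, NSMR, allows both signs. By [1, Cor. 1 and Th. 8], the maximum of the dual of either method equals

$$\min_{y\in\Delta}\ \langle c,y\rangle+\sum_{\theta_{ij,pq}<0}\theta_{ij,pq}\min(y_{ip},y_{jq})+\sum_{\theta_{ij,pq}>0}\theta_{ij,pq}\max(0,y_{ip}+y_{jq}-1).\tag{3}$$

We call a non-zero entry a *link* between label $p$ of node $i$ and label $q$ of node $j$. The *link model* has a separate edge for each link, whose table contains this entry and zeros elsewhere. The minimum and maximum in (3) are the largest and smallest probabilities that a coupling can give to $(p,q)$. Hence (3) is the bound (2) of the link model. This is why we allow parallel edges.

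**Lemma 1.** *A model is always tight if and only if for every $y\in\Delta$ there is a random labeling $X$ with marginals $y$ such that $\mathbb E\,\theta_e(X_i,X_j)=W_e(y)$ for all $e=ij$.*

*Proof.* Let $H(y)$ be the least value of $\mathbb E\,E_0(X)$ over random labelings with marginals $y$. Then $\min_xE_c(x)=\min_y\langle c,y\rangle+H(y)$. Both $H$ and $W$ are convex and piecewise linear on $\Delta$. The model is always tight exactly when they have the same convex conjugate, that is, when $H=W$. Each edge contributes at least $W_e(y)$ to $\mathbb E\,E_0(X)$, so the sums are equal only if equality holds on every edge. ∎

In particular, always-tightness survives the deletion of edges and labels. It is unaffected by multiplying a table by a positive number or adding a function $f(p)+g(q)$ to it.

## 4 Tightness criteria

We first reduce the problem to cycles (sec. 4.1). We then treat pairwise MRFs (sec. 4.2) and high-order MRFs (sec. 4.3).

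### 4.1 Twisted cycles

An *optimal assignment* of a square table is a bijection from rows to columns with the least total cost.

**Definition 1.** Take a cycle and keep $m\ge2$ labels at each of its nodes. The result is a *twisted cycle of order $m$* if each restricted table has a unique optimal assignment, and the composition of these assignments around the cycle is not the identity. A twisted cycle of order 2 is *frustrated*.

For ordered pairs of distinct labels $u=(p,p')$ and $v=(q,q')$ at the two ends of $e$, put

$$\delta_e(u,v)=\theta_e(p,q')+\theta_e(p',q)-\theta_e(p,q)-\theta_e(p',q').$$

A cycle with a pair chosen at each node is frustrated exactly when the product of the numbers $\delta_e$ along it is negative.

**Theorem 1.** *A model is always tight if and only if it has no twisted cycle.*

*Proof.* Given a twisted cycle, take $y$ uniform on the kept labels and arbitrary at the other nodes. By Birkhoff's theorem, the only optimal coupling on each edge of the cycle is its optimal assignment. The random labeling of lemma 1 would have to follow all these assignments. Every kept label would then be fixed by their composition, so the model is not always tight.

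Conversely, suppose that the model is not always tight. Delete edges and labels for as long as this remains true. It suffices to find a twisted cycle in the resulting minimal model.

The vectors $c$ with a positive gap form a non-empty open set. Since $W$ is convex and piecewise linear, (2) has a unique minimizer for almost every $c$. Fix $c$ with a positive gap and a unique minimizer $y$. All coordinates of $y$ are positive, since deleting a label with $y_{ip}=0$ would preserve a positive gap.

Take any edge $e=ij$ and any optimal coupling $\gamma$ for $W_e(y)$. The model without $e$ is always tight. So some random labeling $X$ with marginals $y$ is optimal on all other edges. Build a directed multigraph on the disjoint union of $\mathcal P_i$ and $\mathcal P_j$ with

- a *forward* arc $p\to q$ of weight $\gamma(p,q)$ whenever $\gamma(p,q)>0$;
- a *backward* arc $x_j\to x_i$ of weight $\Pr(X=x)$ for each labeling $x$ in the support of $X$.

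The weights form a circulation.

Let $Z$ be a directed cycle with $k_Z$ backward arcs, and let $y^Z$ be the average of the corresponding labelings. Add the energies of these labelings without the term $\theta_e$ to the values of $\theta_e$ on the forward arcs of $Z$. Let $v_Z$ be this sum divided by $k_Z$. The uniform distribution on the forward arcs of $Z$ couples $y_i^Z$ and $y_j^Z$, so

$$v_Z\ge\langle c,y^Z\rangle+W(y^Z).$$

Decompose the circulation into directed cycles with weights $w_Z>0$. Then

$$\sum_Zw_Zk_Z=1,\qquad\sum_Zw_Zk_Zv_Z=\langle c,y\rangle+W(y).$$

As $y$ is the unique minimizer, $y^Z=y$ for every cycle used. Any directed cycle can be used in some decomposition, so this holds for all of them.

Since $y>0$, every directed cycle passes through all of $\mathcal P_i$ and $\mathcal P_j$. Hence $|\mathcal P_i|=|\mathcal P_j|$, and $y_i,y_j$ are uniform. A forward arc outside a given directed cycle would close a shorter one, so $\gamma$ is supported on a bijection. This is true of every optimal coupling, but false for the average of two different bijections. Therefore $\theta_e$ has a unique optimal assignment $\pi_e$.

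This conclusion holds for *every* edge. Suppose that the $\pi_e$ compose to the identity around every cycle. In each connected component, draw the label of one node according to $y$ and propagate it by the $\pi_e$ along a spanning tree. The resulting labeling has marginals $y$ and follows $\pi_e$ on all edges. Its expected energy equals (2), which contradicts the positive gap. So some cycle is twisted. ∎

### 4.2 Pairwise MRFs

A cycle of links *switches* at a node if its two links at that node use different labels of the node.

**Theorem 2.** *Let each node have at least two labels. The SMR or NSMR bound (3) is always tight if and only if, on every cycle of links, the number of switches plus the number of positive links is even.*

*Proof.* We apply theorem 1 to the link model. A restricted table has at most one non-zero entry. If it has three or more rows, two of them are zero, and exchanging their columns does not change the cost of an assignment. So only order 2 can occur.

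On a cycle of links, all $\delta_e$ are non-zero exactly when each chosen pair contains the labels of both links at its node. Such a choice exists. Orient the cycle and put the label of the incoming link first in each pair. A link of value $\theta$ leaving node $i$ then has $\delta_e=\theta$ if the cycle switches at $i$, and $\delta_e=-\theta$ otherwise. The sign of the product is therefore given by the stated parity. ∎

For general tables, theorem 1 allows obstructions of any order. In an ordinary MRF, which has no parallel edges, almost all of these are redundant.

**Theorem 3.** *Consider a model without parallel edges, with arbitrary tables and label sets. It is always tight if and only if it has*

1. *no frustrated cycle, and*
2. *no twisted cycle of order 3 and length 3 or 4.*

The idea is that a twisted cycle of least order is rigid. After normalization each of its tables dominates the distance along a directed $m$-cycle, and a count of windings then bounds both the order and the length. The proof is in appendix A. Sec. 6 shows that condition 2 is needed for both lengths.

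For generic tables we obtain a converse to the sufficient condition of [6], [7].

**Corollary 1.** *Let the graph be simple and 2-connected, let each node have at least two labels, and let all $\delta_e(u,v)$ be non-zero. Then the model is always tight if and only if the labels of each node can be ordered so that all tables are submodular.*

*Proof.* In a submodular table the increasing assignment is optimal, so such orders exclude twisted cycles.

Conversely, suppose no cycle is frustrated, and fix a pair $u_i$ at each node. A signed graph with only positive cycles can be made all-positive by switching nodes [16]. So after reversing some pairs we have $\delta_{ij}(u_i,u_j)>0$ on all edges.

Replace $u_i$ by another pair $u$. Any two edges at $i$ lie on a common cycle, so the sign $s_i(u)$ of $\delta_{ij}(u,u_j)$ is the same for all neighbors $j$. Replacing the pairs at both $i$ and $j$ on a cycle through $ij$ gives

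$$\operatorname{sign}\delta_{ij}(u,v)=s_i(u)s_j(v).$$

Finally, $\delta_{ij}((p,p'),u_j)$ has the form $f(p)-f(p')$. Hence $s_i(p,p')=+1$ defines a linear order $p<p'$, and all tables are submodular in these orders. ∎

### 4.3 High-order MRFs

**Robust patterns.** For a robust term $\min(0,\hat\theta+\sum_iw_i[x_i\ne d_i])$ with $w_i>0$, SMR introduces a binary variable $z$ and uses $\hat\theta z+\sum_iw_iz(1-y_{id_i})$.

Regard $z$ as a two-label node. Its label 1 has unary cost $\hat\theta+\sum_iw_i$ and a link of value $-w_i$ to each label $d_i$. Its label 0 has no cost and no links, so zero is an optimal multiplier for this node and the bound is unchanged. Thus theorem 2, applied to the enlarged model, describes exactly when SMR is tight for all $c$ and all real $\hat\theta$.

**Sparse patterns.** A *pattern* $d$ is a labeling of a non-empty set of nodes $C_d$. Let the energy contain a term $\hat\theta_d<0$ whenever $x$ agrees with $d$. By [1, Th. 5], the SMR bound is

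$$\min_{y\in\Delta}\ \langle c,y\rangle+\sum_d\hat\theta_d\,z_d(y),\qquad z_d(y)=\min_{i\in C_d}y_{id_i}.\tag{4}$$

Let $\mathcal D$ consist of these patterns and all one-node patterns. In the *conflict graph* on $\mathcal D$, two patterns are adjacent if they give different labels to a common node. A clique is *local* if there is one node to which all its members give pairwise different labels.

**Theorem 4.** *The bound (4) is always tight if and only if the conflict graph is perfect and all its cliques are local. Deciding this is coNP-hard when the number of labels is part of the input, even if each pattern uses a single label.*

The proof is in appendix B.

## 5 Algorithms

**Theorem 5.** *For rational pairwise tables, one can decide in polynomial time whether the bound (3) is always tight. The same holds for the standard LP relaxation of a model without parallel edges.*

Condition 2 of theorem 3 can be checked by enumeration, so it remains to detect frustrated cycles. The difficulty is that a cycle may not revisit a node with a different pair of labels. We show that polynomially many cycles need to be examined.

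First delete all edges with $\delta_e\equiv0$. A *marking* of a path or cycle chooses a pair at each node so that all $\delta_e$ along it are non-zero. Its *sign* is the sign of their product. A given cycle can be tested for a negative marking by dynamic programming over the first pair, the current pair and the sign.

A *theta* consists of two nodes joined by three paths that share no edges or inner nodes. Its *type* records the two nodes, each path of at most four edges in full, and the first two and last two edges of each longer path.

> **Algorithm.** Test the following cycles for a negative marking:
> 1. all cycles of length at most 6;
> 2. for each path of 6 edges that lies on a cycle, one such cycle;
> 3. for each type that occurs, the three cycles of one theta of that type;
> 4. the fundamental cycles of a spanning forest.
>
> If no negative marking is found, report that no cycle is frustrated.

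There are $O(|\mathcal E|^{12})$ types. Finding a theta of a given type requires at most three disjoint paths with prescribed ends, which is a polynomial problem [15]. So the algorithm runs in polynomial time.

*Proof of theorem 5.* We need one lemma. Call a pair $u$ at an end of $e$ *active* for $e$ if $\delta_e(u,v)\ne0$ for some $v$.

**Lemma 2.** *On a path with at least two edges, any end pairs that are active for the end edges extend to a marking. Every cycle has a marking.*

*Proof.* Two non-constant functions $f,g$ on a set separate a common pair. Indeed, suppose $f(a)\ne f(b)$ but $g(a)=g(b)$. Then an element with another value of $g$ forms such a pair with $a$ or with $b$.

For $u=(p,p')$ let $f_u=\theta_e(p,\cdot)-\theta_e(p',\cdot)$. Then $\delta_e(u,v)\ne0$ means that $f_u$ separates $v$, and $u$ is active when $f_u$ is non-constant.

Proceed along the path. At an inner node, let $u$ be the preceding pair, and let $w$ be a pair at the next node that is active for the next edge. Choose a pair separated by both $f_u$ and $f_w$. It is active for the next edge, so we can continue. At the last inner node take $w$ to be the prescribed end pair.

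For a cycle, choose in the same way a pair at one node that is active for both its edges, and cut the cycle there. ∎

Now assume that the algorithm finds no negative marking.

*All markings of a cycle have the same sign.* Suppose markings $u,v$ of a cycle with nodes $0,\dots,L-1$ have opposite signs. By step 1, $L\ge7$. By lemma 2 there are pairs $w_0$ and $w_j$ such that

$$M_j=(w_0,v_1,\dots,v_{j-1},w_j,u_{j+1},\dots,u_{L-1}),\qquad 2\le j\le L-2,$$

are markings. Successive members of the sequence $u,M_2,\dots,M_{L-2},v$ differ only within three consecutive nodes. So some subpath of 4 edges has two markings with the same end pairs and opposite signs.

These end pairs are active for the adjoining edges of the cycle. Add those two edges to get a path of 6 edges. On any cycle through this path, lemma 2 extends both markings in the same way. One of the extensions is negative, which contradicts step 2. Hence each cycle has a well-defined sign.

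*The product of the three cycle signs of a theta depends only on its type.* For each path with at least five edges, define its *middle* by removing the first and last edges. At each end of the middle, fix a pair that is active for both edges of the path at that node. This choice needs only the type. Mark the middles by lemma 2.

The rest of each of the three cycles is determined by the type. It is either the whole cycle, or consists of paths with at least two edges between fixed pairs. Lemma 2 marks it in a way that depends only on the type. Each middle lies on two of the three cycles, so its sign cancels in the product. This proves the claim. By step 3, the product is positive for every theta.

*All cycles are positive.* We use induction on the number of edges of a cycle $C$ outside the spanning forest. Step 4 covers the case of one edge. Otherwise, removing these edges leaves at least two pieces of $C$. A shortest forest path between two different pieces forms a theta with $C$. The other two cycles of this theta have fewer edges outside the forest, so they are positive. Hence $C$ is positive too.

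Thus no cycle is frustrated, and theorems 2 and 3 complete the proof. ∎

## 6 Examples

**Potts models.** Suppose that the links of a table lie in distinct rows and columns and have one sign. This includes attractive and repulsive Potts tables $\pm w[p=q]$ on arbitrary label sets. Any two of these links form a cycle with two switches and an even number of positive links. By theorem 2 and lemma 1, one coupling is optimal for all of them at once. So (2) and (3) coincide for such models, and the parity condition also governs the standard LP relaxation.

With two common labels and attractive tables, every cycle of links switches an even number of times. This recovers the exactness of graph cuts.

**Bipartite matching.** Let the labels of a node be its incident edges and one extra label. Give edge $e=ij$ the single link $-w_e[x_i=e][x_j=e]$, with $w_e>0$. For $c=0$, minimizing the energy is the maximum weight matching problem. A cycle switches at every node, so SMR is always tight exactly when the graph is bipartite.

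The table of $e$ is submodular only if $e$ is the first or last label at both ends. So no reordering makes the model submodular once a node has degree 3. Genericity is therefore needed in corollary 1.

**A gap without frustration.** Take a cycle of length $L\in\{3,4\}$ with labels $\mathbb Z_3$ and

$$E_0(x)=\sum_{j\in\mathbb Z_L}\big((x_{j+1}-x_j+s_j)\bmod3\big),\qquad s_0=1,\quad s_j=0\ \ (j\ne0).$$

Every labeling has energy congruent to 1 modulo 3, hence at least 1. Uniform marginals give the bound 0.

Up to order, every pair of labels has the form $(h+1,h+2)$. Choose the pair with $h=h_j$ at node $j$. Direct calculation shows that $\delta$ on edge $j$ equals $3$, $-3$ or $0$ when $h_j-h_{j+1}-s_j$ is $0$, $1$ or $2$ modulo 3, respectively. These residues sum to 2 modulo 3. If no factor vanishes, the number of negative factors is therefore congruent to 2, and so equals 2 because $L\le4$. Thus no cycle is frustrated, although the relaxation has a gap.

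## 7 Conclusion

We have determined when SMR, and the standard LP relaxation of a pairwise MRF, are tight for all data. In the pairwise case a gap can always be traced to a single cycle with at most three labels per node, and such a cycle can be found in polynomial time. For high-order patterns no such test exists unless P = NP.

All our results concern finite-valued potentials. The test in sec. 5 has a large exponent, and we leave open how far it can be lowered.

## Appendix A. Proof of theorem 3

By theorem 1 it suffices to show that a twisted cycle of least order $m$, with length $L\ge3$, has either $m=2$, or $m=3$ and $L\le4$.

Restrict the model to this cycle and its kept labels. By minimality and theorem 1, deleting any one label leaves an always tight model. A restriction of a unique optimal assignment is again uniquely optimal. So the composition around the cycle is a single $m$-cycle, since otherwise we could keep only one non-trivial orbit.

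We can therefore number all $N=mL$ labels by $\mathbb Z_N$ so that the optimal assignments send $t$ to $t-1$. The labels of a node form a residue class modulo $L$. Every table entry has the form $\theta(t,t-1+aL)$ with $0\le a<m$.

**Lemma 3.** *After multiplying the tables by positive numbers and adding functions $f(p)+g(q)$ to them, we have $\theta(t,t-1+aL)\ge a$, with equality for $a\in\{0,1\}$.*

*Proof.* Fix an edge, and let $Q$ be the label set of its first node. Subtract row constants so that $\theta(t,t-1)=0$. In the complete digraph on $Q$, give the arc $t\to s$ the length $\theta(t,s-1)$. Uniqueness of the optimal assignment means that all directed cycles have positive length.

Call an arc *essential* if it is the unique shortest path between its ends. Any two vertices are joined by a shortest path of essential arcs. To see this, take a shortest path with the most arcs. Replacing an inessential arc would give a shortest walk with more arcs, and that walk is a path because cycles are positive.

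Suppose that $t\to s=t+aL$ is essential, with $2\le a<m$. Keep only the labels $t,t+1,\dots,s-1$, which leaves $a$ labels per node. On the other edges the original assignments restrict to these labels.

On the fixed edge, an assignment corresponds to a bijection from $\{t,t+L,\dots,s-L\}$ to $\{t+L,\dots,s\}$. Such a bijection consists of a path from $t$ to $s$, some cycles and some fixed points. The unique optimum uses the arc $t\to s$ and fixes all other vertices. Together the optimal assignments form the closed walk

$$s-1\to s-2\to\dots\to t\to s-1.$$

This is a twisted cycle of order $a<m$, a contradiction.

So only the arcs $t\to t+L$ can be essential, and the path along them from $t$ to $t+aL$ is shortest. Scale the table so that the cycle of these $m$ arcs has length $m$. Then add a function $\varphi(t)-\varphi(s)$ that gives each of them length 1. This preserves shortest paths and the zero entries $\theta(t,t-1)$, so the claim follows. ∎

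We now use the normalized tables. A labeling is a closed walk in $\mathbb Z_N$ with $L$ steps of the form $-1+aL$. Hence its values of $a$ sum to 1 modulo $m$. If they sum to exactly 1, the labeling consists of $L$ consecutive elements of $\mathbb Z_N$. We call such a set a *run*. By lemma 3, every labeling has $E_0\ge1$, and every labeling other than a run has $E_0\ge m+1$.

Put

$$k=\max\big(2,\lceil m/(L-1)\rceil\big),\qquad r=k+m,\qquad b=k(L-1)-m\ge0.$$

Take non-negative integers $h_1,\dots,h_r$ with sum $b$. Consider the walk that, for $\nu=1,\dots,r$, makes one *jump* $+(L-1)$ followed by $h_\nu$ steps $-1$. Its total displacement is $r(L-1)-b=N$, so it is closed. It has $r+b=kL$ steps, so it visits each node $k$ times. Its total cost is $r$.

Let $y_t$ be the number of visits to label $t$ divided by $k$. The steps of the walk provide couplings on all edges, so $W(y)\le r/k=1+m/k$. If the walk misses a label, lemma 1 applies to the model without that label. It gives a random labeling $X$ with marginals $y$ and $\mathbb E\,E_0(X)\le1+m/k$. Hence

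$$\Pr(X\text{ is a run})\ge1-1/k>0.\tag{5}$$

The labels visited between jumps $\nu$ and $\nu+1$ form an interval of $h_\nu+1$ elements. The bottom of the next interval lies $L-1-h_\nu-h_{\nu+1}$ positions above the top of this one. Suppose that

$$h_\nu+h_{\nu+1}\le L-3\qquad\text{for all }\nu\text{, cyclically}.\tag{6}$$

Then the intervals go once around $\mathbb Z_N$, are separated by unvisited labels, and each has fewer than $L$ elements. The visited labels contain no run, which contradicts (5). We can satisfy (6) in three cases.

- **$m\ge4$ and $L\ge4$.** If $k=2$ then $b\le2L-6$. Otherwise $b\le L-2\le2L-6$. Split $b$ between $h_1,h_3\le L-3$ and set the other $h_\nu$ to zero. Since $r\ge6$, (6) holds.
- **$m=3$ and $L\ge5$.** Here $k=2$, $r=5$ and $b=2L-5$. Take $h=(L-4,1,L-4,1,1)$.
- **$m\ge4$ even and $L=3$.** Here $b=0$.

It remains to exclude $L=3$ with odd $m\ge5$. Then $k=(m+1)/2\ge3$ and $b=1$, and we may take the walk

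$$0\to2\to4\to\dots\to N-1\to1\to0.$$

It misses label 3. The only runs among its labels are $\{N-1,0,1\}$ and $\{0,1,2\}$. Both contain label 0, so $\Pr(X\text{ is a run})\le y_0=1/k$. This contradicts (5), because $k\ge3$. ∎

## Appendix B. Proof of theorem 4

Write $z(y)=(z_d(y))_{d\in\mathcal D}$. A random labeling $X$ with marginals $y$ satisfies $\mathbb E\,z(X)\le z(y)$. The proof of lemma 1 therefore shows that (4) is always tight if and only if

$$\text{for every }y\in\Delta\text{ there is a random labeling }X\text{ with }\mathbb E\,z(X)=z(y).\tag{7}$$

**The criterion.** Let $Q$ be the set of vectors $z\ge0$ whose sum over each local clique is at most 1. Equivalently, $\sum_p\max_{d:\,d_i=p}z_d\le1$ at every node $i$. So $Q$ consists of the non-negative vectors below some $z(y)$ with $y\in\Delta$. Its integral points are the 0/1 vectors below some $z(x)$, where $x$ is a labeling.

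If (7) holds, $Q$ is therefore an integral polytope. Conversely, if $Q$ is integral, then for each $y$ we have $z(y)\le\mathbb E\,z(X)$ for some $X$. On both sides the one-node coordinates sum to 1 at every node. So $X$ has marginals $y$, and equality follows.

We now use the following theorem [13]. For a 0/1 matrix $A$ without zero columns, the polytope $\{z\ge0:Az\le\mathbf 1\}$ is integral if and only if the maximal rows of $A$ are the incidence vectors of the maximal cliques of a perfect graph. Two patterns lie in a common local clique exactly when they conflict. So this graph must be the conflict graph, which proves the criterion.

**Hardness.** Take a CNF formula with variables $1,\dots,k$. By adding three unit clauses on new variables, we may assume that $k\ge3$ and that for any two literals some clause contains neither.

Make each clause a node with labels $1,\dots,k$. For each literal of variable $t$, create a pattern of value $-1$ that gives label $t$ to all clauses *not* containing this literal. Patterns of different variables then conflict. We claim that (7) holds exactly when the formula is unsatisfiable.

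Suppose there is a satisfying assignment. For each clause $i$, choose a variable that satisfies it, and let $y_i$ be uniform on the other $k-1$ labels. The $k$ patterns of the true literals have $z_d(y)=1/(k-1)$. They conflict pairwise and these values sum to more than 1, so (7) fails.

Suppose the formula is unsatisfiable, and let $y\in\Delta$. For each variable $t$, choose the literal whose pattern has the larger value $z_d(y)$, and call this value $\zeta_t$. Some clause $i$ contains none of the chosen literals, so $\sum_t\zeta_t\le\sum_ty_{it}=1$.

Take disjoint events of probabilities $\zeta_t$, and impose the chosen pattern of $t$ on the $t$-th event. Impose the other pattern $d$ of $t$ on a sub-event of probability $z_d(y)$. At each node $j$, this forces label $t$ with probability at most $y_{jt}$. The remaining probability can be distributed so as to give marginals $y$. Hence (7) holds. ∎
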